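# Tight Regret Bounds for As-You-Go Deployment of Wireless Relays with a Budget of Extra Link Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent who deploys wireless relays along a line through unknown terrain must learn the placement policy on the way. Chattopadhyay, Ghosh and Kumar gave an algorithm that converges to the optimal policy. It measures the links to all nearby relays, although only the link to the last relay can carry traffic. We determine what these extra measurements are worth.

We consider their unconstrained problem, with independent links, Rayleigh fading, a fixed maximum hop length, and an outage penalty above an explicit threshold. Suppose that $n$ relays are placed and $m$ extra measurements are allowed. If the link attenuations have unknown densities below a fixed, sufficiently large exponential envelope, the minimax regret is $\Theta(\ln n+n/(m+n^{2/3}))$. If they also obey a path-loss law, with unknown exponent and unknown shadowing distribution, it is $\Theta(\ln n+\sqrt{n/(m+\sqrt n)})$. Without extra measurements, the rates are therefore $n^{1/3}$ and $n^{1/4}$. With suitable step sizes, the algorithm of Chattopadhyay et al. attains the best possible order, $\ln n$. Its linear measurement budget can be cut by a factor of order $\ln n$ in the first case and $\ln^2 n$ in the second, and by no more, without losing this order.

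## 1 Introduction

First responders and aerial robots often have no time to survey a site before setting up a multihop network. In *pure as-you-go* deployment, the agent walks away from a sink, measures the link to the last relay at each step, and decides at once whether to place the next relay. When the propagation statistics are known, a threshold rule is optimal [1].

When they are unknown, an agent who places relays early never sees a long link, and so may never learn that long hops are good. The OptAsYouGoLearning algorithm of [1] avoids this by also measuring the links to older relays. It measures $B$ links per relay, where $B$ is the maximum hop length. This is as many as the slower explore-forward approach of [2] needs, although saving measurements was a main reason to prefer pure as-you-go deployment.

The analysis in [1] proves convergence but gives no rate. We ask how small the cost of learning can be, and how many extra measurements are needed to make it that small.

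### 1.1 Related Work

Measurement-based deployment was formulated in [3]. Learning algorithms with asymptotic guarantees were given in [2] and [1].

Each hop is an optimal stopping problem, and measuring only to the last relay corresponds to *prefix feedback* in repeated prophet inequalities. For arbitrary bounded distributions, Gatmiry et al. [4] proved an $\Omega(\sqrt n)$ regret bound that holds even under full feedback. Upper bounds $\tilde O(\sqrt n)$ with successively better dependence on the number of stages appear in [4]–[7]. For a fixed number of stages, these results do not separate the two kinds of feedback beyond logarithms. We show that bounded densities produce a polynomial separation.

The closest statistical work is that of Goldenshluger and Zeevi [8] on Woodroofe's one-armed bandit with a covariate [9], which resembles the case $B=2$. Under a margin condition they obtain logarithmic regret, with a matching lower bound for threshold policies. Their classes require the informative action to be optimal with probability bounded away from zero. Our polynomial rates arise when this fails. Our reduction of regret to threshold estimation follows their approach. Budgets of additional observations have been studied for ordinary bandits in [10].

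### 1.2 Contributions of this paper, in relation to [1]

**(i) The trade-off between regret and measurements:** Under the assumptions of Section 2, Theorem 1 gives the minimax regret up to constant factors for every $n$ and $m$. It covers a family of classes indexed by the regularity of the upper tail. The two basic cases are these.

| Environment | Regret at $m=0$ | No gain in order for $m$ up to | Budget for regret $O(\ln n)$ |
|---|---|---|---|
| Density envelope only | $n^{1/3}$ | $n^{2/3}$ | $n/\ln n$ |
| Envelope and path-loss law | $n^{1/4}$ | $n^{1/2}$ | $n/\ln^2 n$ |

**(ii) A lower bound within the channel model of [1]:** The second row holds even if the shadowing distribution is revealed, so that only the path-loss exponent is unknown.

**(iii) Matching algorithms:** We give one algorithm for each row. The second estimates the path-loss exponent by aligning the tails of two empirical distributions.

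**(iv) Order-optimality of OptAsYouGoLearning:** The choice of step sizes was left open in [1]. We give a choice with regret $O(\ln n)$, which is the best possible worst-case order.

### 1.3 Organization

Section 2 gives the model and the main theorem. Section 3 relates regret to threshold errors. The lower bound is in Section 4, and the algorithms are in Sections 5 and 6. Section 7 treats OptAsYouGoLearning. The proofs are in the appendices.

## 2 System Model

### 2.1 Wireless Channel Model

In [1], a link of length $r$ steps with shadowing $W$ has *attenuation*
$$Z=\ln\frac{P_{rcv\text{-}min}\,(r/r_0)^{\eta}}{c\,W},$$
where $\eta$ is the path-loss exponent and $P_{rcv\text{-}min},r_0,c$ are constants. Under Rayleigh fading, its outage probability at transmit power $\gamma$ is $1-\exp(-e^Z/\gamma)$. Measuring the outage probability thus reveals $Z$.

Powers come from a finite set $\mathcal S$ with least element $P_1>0$. For multipliers $\xi_{out}>0$ and $\xi_{relay}\ge0$, a hop at the best power costs
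$$\varphi(Z)=\xi_{relay}+\min_{\gamma\in\mathcal S}\big\{\gamma+\xi_{out}(1-\exp(-e^Z/\gamma))\big\}.$$
The function $\varphi$ is Lipschitz and increases strictly from $c_{\min}=\xi_{relay}+P_1$ to $c_{\max}=c_{\min}+\xi_{out}$. On each half-line $(-\infty,\bar z]$, its derivative is almost everywhere at least a positive constant times $e^z$.

Different links have independent attenuations. At length $r$ the attenuation $Z_r$ has density $f_r$ and tail $G_r(z)=\mathbb P(Z_r>z)$. We write $c_r=\varphi(Z_r)$, and call $(G_1,\dots,G_B)$ the *environment*.

**Definition 1.** Fix $\alpha\ge1$ and $L\ge1$. The class $\mathcal F_\alpha$ consists of the environments with $G_1\le\dots\le G_B$ and
$$f_r(z)\le L e^{-|z|}G_r(z)^{1-1/\alpha}\quad\text{for all } r \text{ and almost all } z.\tag{1}$$
The subclass $\mathcal P_\alpha$ consists of those that obey the path-loss law: $G_r(z)=G_1(z-s\log_2r)$ for some $s=\eta\ln2\ge0$.

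We use $0^0=1$, so for $\alpha=1$ condition (1) is just an exponential envelope. The classes shrink as $\alpha$ grows. For suitable $L$, a compactly supported Lipschitz density satisfies (1) with $\alpha=2$, and log-normal shadowing satisfies it with any given $\alpha$.

### 2.2 Pure As-You-Go Deployment Process

The sink is node 0, and $B\ge2$ is fixed. At each step the agent measures the link to the last node. It may also make *extra measurements*, of the links from its location to older nodes within $B$ steps. It then places a relay or moves on. It must place when it is $B$ steps from the last node.

Hop $k$ joins node $k$ to node $k-1$, and has length $U_k$ and cost $C_k$. We assume that the best power is used, since any other power costs more and reveals nothing.

### 2.3 Regret Minimization Objective

Let $\lambda$ be the optimal average cost per step when the environment is known. The regret of an algorithm is
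$$R=\mathbb E\sum_{k=1}^n(C_k-\lambda U_k).$$
Let $R^*(\mathcal C;n,m)$ be the infimum of the worst-case regret over a class $\mathcal C$, taken over all randomized algorithms that make at most $m$ extra measurements. Algorithms may depend on $n$, $m$ and the class.

Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $B,\varphi,\alpha,L$, and on the order of any moment being bounded. Put
$$n_\alpha=n^{2/(\alpha+2)},\qquad \rho_\alpha(n,m)=\ln n+\Big(\frac{n}{m+n_\alpha}\Big)^{1/\alpha}.$$

**Assumption 1.** We have $c_{\max}>Bc_{\min}$, and $L$ is at least a constant $L_0(B,\varphi,\alpha)$.

The first condition says that one useless link costs more than $B$ perfect ones. It holds in the simulations of [1], where $\xi_{out}=125$, $\xi_{relay}=2$ and $B=5$. Only the lower bound uses Assumption 1.

**Theorem 1.** Under Assumption 1, for all $n\ge2$ and $m\ge0$,
$$R^*(\mathcal F_\alpha;n,m)\asymp\rho_\alpha(n,m),\qquad R^*(\mathcal P_\alpha;n,m)\asymp\rho_{\max\{\alpha,2\}}(n,m).$$

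*Proof.* Combine Theorems 2, 3 and 4 below. For $\alpha\ge2$ use $\mathcal P_\alpha\subset\mathcal F_\alpha$, and for $\alpha<2$ use $\mathcal P_2\subset\mathcal P_\alpha\subset\mathcal P_1$. ∎

## 3 Formulation for Known Propagation Parameters

Let $T_r(\theta)=\mathbb E\min\{c_r,\theta\}$. The optimality equations of [1] are
$$V(r)=T_r(\theta_r),\qquad \theta_r=V(r+1)-\lambda\ \ (r<B),\qquad\theta_B=\infty,\qquad\lambda=V(1).\tag{2}$$
They have a unique solution, because backward substitution makes $V(1)$ a continuous nonincreasing function of $\lambda$. The optimal rule places at length $r$ if and only if $c_r\le\theta_r$. Define the *loss* of a decision as $|c_r-\theta_r|$ if it disagrees with this rule, and as zero otherwise.

**Lemma 1.** Given the past, $C_k-\lambda U_k$ has the same mean as the total loss in hop $k$.

Now suppose that a hop uses thresholds $\hat\theta_r$. For $1\le r<B$, put
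$$e_r=\hat\theta_r-\theta_r,\qquad p_r=\mathbb P(c_r>\theta_r),\qquad\hat p_r=\mathbb P(c_r>\hat\theta_r).$$
For $0\le j<r\le B$, put
$$w_{jr}=\prod_{j<i<r}p_i,\qquad\hat w_{jr}=\prod_{j<i<r}\hat p_i,\qquad\hat q_r=\hat w_{0r}.$$
Thus $\hat q_r$ is the probability of reaching length $r$. Let $D_r$ be the mean loss there, given that it is reached. The regret of the hop is $\ell=\sum_{r<B}\hat q_rD_r$, and $D_r\le|e_r|\,|\hat p_r-p_r|$.

**Lemma 2.** In $\mathcal F_\alpha$ we have $|\hat p_r^{1/\alpha}-p_r^{1/\alpha}|\lesssim|e_r|$. Moreover,
$$D_r\lesssim e_r^2,\qquad D_r\lesssim\hat p_r^{\,1-1/\alpha}e_r^2+|e_r|^{\alpha+1},\qquad D_r\le\hat p_r|e_r|\ \text{ if }e_r\le0.\tag{3}$$

**Lemma 3.** Let $\hat T_r$ be the function $T_r$ of any other cost distribution, minus a constant. Let $\hat\theta,\hat\lambda$ solve (2) with $\hat T$ in place of $T$. Put $x_r=\hat T_r(\hat\theta_r)-T_r(\hat\theta_r)$, $\Delta=\hat\lambda-\lambda$ and $e_0=0$. Then, for $0\le j<B$,
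$$\sum_{r>j}\hat w_{jr}(x_r-\Delta)\le e_j\le\sum_{r>j}w_{jr}(x_r-\Delta).\tag{4}$$
In particular, $|e_j|\le2B\max_r|x_r|$.

*Proofs.* See Appendix A.

## 4 A Lower Bound for Every Learning Algorithm

**Theorem 2.** Under Assumption 1, $R^*(\mathcal F_\alpha;n,m)\gtrsim\rho_\alpha(n,m)$ for $\alpha\ge1$, and $R^*(\mathcal P_\alpha;n,m)\gtrsim\rho_\alpha(n,m)$ for $\alpha\ge2$. Both bounds hold even if the algorithm is told $G_1$.

*Proof.* See Appendix B.

**Discussion of Theorem 2:**

(i) *A rare obstruction:* In the hard environments, a fraction $\omega$ of the one-step links are obstructed. Their attenuations form a bump of width about $\omega^{1/\alpha}$, which contains the optimal threshold. Walking past an unobstructed link loses a constant, so only about $n\omega+m$ longer links can be seen cheaply. Yet the position of the threshold depends on those links.

(ii) *Why $\alpha=2$ is special:* Under the path-loss law, the bump reappears at every length. If it is much narrower than $\sqrt\omega$, its position reveals $\eta$ too accurately for the argument to work. Section 6 shows that an algorithm can always exploit this.

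(iii) *Scope:* The hard environments depend on $n$ and $m$, and their shadowing is not log-normal. The theorem limits guarantees that are uniform over shadowing distributions.

## 5 BudgetedAsYouGo: Learning without a Path-Loss Law

Both of our algorithms take a first hop of length $B$. They use the following schedule, which also sets a bonus $b_N$ for sample size $N$.

- **Large budget ($m\ge Bn_\alpha$).** Put $M=\min\{n,\lfloor m/B\rfloor\}$ and $b_N=0$. While walking, measure all $B$ links to each of the first $M$ nodes.
- **Small budget ($m<Bn_\alpha$).** Put $M=n_\alpha$ and make no extra measurements. Put $b_N=N^{-1/2}(M/N)^{1/4}$ for $N<M$, and $b_N=0$ otherwise.

In both cases the budget is respected, and $M\asymp\min\{n,m+n_\alpha\}$.

At the start of a hop, let $N_r$ be the number of length-$r$ measurements so far, rounded down to a power of two (as in [7]). Let $\hat G_{r,N}$ be the empirical tail of the first $N$ of these measurements.

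> **Algorithm 1 (BudgetedAsYouGo).** Before each hop $k\ge2$:
> 1. For each $r$, compute the function $T_r$ of $\hat G_{r,N_r}$ and subtract $b_{N_r}$.
> 2. Solve (2) with these functions, and use the resulting thresholds.

**Theorem 3.** Algorithm 1 has regret $\lesssim\rho_\alpha(n,m)$ on $\mathcal F_\alpha$.

*Proof.* See Appendix C.

**Discussion of Algorithm 1:** The bonus makes rarely seen lengths look cheap. As in the MOSS bandit algorithm [11], it is switched off at a fixed sample size, which avoids a logarithmic factor.

## 6 TailMatchingAsYouGo: Learning with a Path-Loss Law

Every hop supplies a sample of $G_1$, so the main task is to estimate the shift $s$. We use a minimum distance estimator [12] that gives extra weight to the upper tail. For $N\le n$, put
$$\tau_N=\max\{N/n,\,1/N\},\qquad\psi_N(v)=v+\tau_N^{1/4}(v+\tau_N)^{1/4},$$
$$d_N(G,G')=\sup_z|\psi_N(G(z))-\psi_N(G'(z))|.$$
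Let $z_L=\ln(8L)$. By (1), each $Z_r$ has mass at most $1/8$ on either side of $[-z_L,z_L]$. Hence $s\le2z_L$.

> **Algorithm 2 (TailMatchingAsYouGo).** Use the schedule of Section 5 with $\alpha=2$. Before each hop $k\ge2$, with $N=N_2$:
> 1. Choose $\hat s_N\in[0,2z_L]$ to minimize $d_N(\hat G_{1,N}(\cdot-\hat s_N),\hat G_{2,N})$.
> 2. Solve (2) for the tails $\hat G_{1,k-1}(\cdot-\hat s_N\log_2r)$, obtaining thresholds $\tilde\theta_r$.
> 3. Use $\hat\theta_1=\tilde\theta_1-b_N$, and $\hat\theta_r=\tilde\theta_r$ for $r\ge2$.

The required samples exist because $N\le k-1$. The minimum exists because the objective takes finitely many values.

**Lemma 4.** In $\mathcal P_1$, let $\delta_N=|\hat s_N-s|$ and $\Lambda_N=d_N(G_1,G_1(\cdot-\delta_N))$. Then $\delta_N\lesssim\Lambda_N$, and $\mathbb E\Lambda_N^\beta\lesssim N^{-\beta/2}$ for every $\beta\ge1$.

**Theorem 4.** Algorithm 2 has regret $\lesssim\rho_2(n,m)$ on $\mathcal P_1$.

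*Proofs.* See Appendix D.

**Discussion of Algorithm 2:** The mean loss is at most the threshold error times the probability of falling between the two thresholds. Lemma 4 controls both factors. If the tail has a sharp feature, the estimate of $s$ is correspondingly accurate. If it has none, few links fall between the thresholds.

## 7 The Regret of OptAsYouGoLearning

OptAsYouGoLearning [1, Algorithm 2] keeps a vector $v\in\mathbb R^B$. At length $r<B$, it places if $c_r\le v(r+1)-v(1)$. It measures all $B$ links to every node, including the sink. After the decision at a step, it updates $v$. The $i$-th measured link of length $r$, with cost $c$, gives the update
$$v(r)\leftarrow v(r)+a(i)\big[\min\{c,\,v(r+1)-v(1)\}-v(r)\big].$$
For $r=B$, the minimum is replaced by $c$.

**Theorem 5.** Let $a(i)=A/(i+2A)$ with $A\ge B2^{B+1}$. Then OptAsYouGoLearning has regret $O(\ln n)$ uniformly on $\mathcal F_1$. The constant also depends on $A$ and on the initial vector.

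*Proof.* See Appendix E.

The proof adapts the lazy seminorm construction of Chen et al. [13] and the norm-smoothing idea of [14]. A related rate for relative value iteration Q-learning appears in [15].

## 8 Conclusion

For the classes of Definition 1, we have found the order of the minimax regret at every measurement budget. Extra measurements are not needed for the regret per relay to vanish. However, logarithmic worst-case regret requires nearly linearly many of them.

Several questions remain: (i) the best dependence of the constants on $B$; (ii) adaptation to unknown $n$ and $\alpha$; and (iii) the corresponding trade-off for the constrained problem of [1], or for noisy outage measurements.

## Appendix A: Formulation for Known Propagation Parameters

**Proof of Lemma 1.** The loss at length $r$ is $\theta_r-\min\{c_r,\theta_r\}$ if the agent moves on, and $c_r-\min\{c_r,\theta_r\}$ if it places. Add $y_r=\min\{c_r,\theta_r\}-V(r)$ to each loss and sum over $r\le U_k$. By (2), the sum telescopes to $C_k-\lambda U_k$. The event $\{U_k\ge r\}$ is decided before $c_r$ is seen, so $\sum_{r\le U_k}y_r$ has conditional mean zero. ∎

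**Proof of Lemma 2.** The optimal rule has no loss, so under it $\lambda=\mathbb EC_1/\mathbb EU_1\ge c_{\min}/B$. Hence $\theta_r\le c_{\max}-c_{\min}/B$ for $r<B$. Define $\bar z$ by $\varphi(\bar z)=c_{\max}-c_{\min}/(2B)$.

By (1), $|(G_r^{1/\alpha})'(z)|\le Le^z\lesssim\varphi'(z)$ for almost all $z\le\bar z$. So $\theta\mapsto\mathbb P(c_r>\theta)^{1/\alpha}$ is Lipschitz on $(-\infty,\varphi(\bar z)]$. If $\hat\theta_r>\varphi(\bar z)$, then $|e_r|\gtrsim1$ and the first claim is trivial.

The mean value theorem now gives $|\hat p_r-p_r|\lesssim|e_r|$ and $|\hat p_r-p_r|\lesssim\hat p_r^{\,1-1/\alpha}|e_r|+|e_r|^\alpha$. If $e_r\le0$, then $|\hat p_r-p_r|\le\hat p_r$. Multiplying by $|e_r|$ gives (3). ∎

**Proof of Lemma 3.** Subtracting the two systems gives
$$e_{r-1}=x_r-\Delta+T_r(\hat\theta_r)-T_r(\theta_r).$$
The last difference is zero for $r=B$. For $r<B$, concavity of $T_r$ puts it in $[\hat p_re_r,\,p_re_r]$. Backward induction gives (4). Taking $j=0$ gives $|\Delta|\le\max_r|x_r|$, and the last claim follows. ∎

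## Appendix B: A Lower Bound for Every Learning Algorithm

We prove Theorem 2 in four steps.

### B.1 The environments

By Assumption 1, we can fix $z_0$, $h_0>0$ and $\bar s>5h_0$ such that
$$\varphi(z_0+10h_0)<2\varphi(z_0),\qquad B\varphi(z_0+5h_0)<\varphi(z_0+\bar s).\tag{5}$$
Let $\chi$ be the density proportional to $(1-v^2)_+^{\alpha+1}$, and let $\chi_{z,h}=h^{-1}\chi((\cdot-z)/h)$. For $\omega\in(0,1/2]$, put $h=h_0\omega^{1/\alpha}$, $z_1=z_0+4h_0$, and
$$g_0=\chi_{z_0+h_0,\,h_0},\qquad g=(1-\omega)g_0+\omega\chi_{z_1,h}.$$
Both densities are supported in $[z_0,z_0+5h_0]$. Let $\tilde g=g_0$ for the class $\mathcal F_\alpha$, and $\tilde g=g$ for $\mathcal P_\alpha$. For $s\in[5h_0,\bar s]$, define
$$f_1=g,\qquad f_r=\tilde g(\cdot-s\log_2r)\quad(r\ge2).$$

These environments belong to the stated classes. Their tails are ordered, and their supports lie in a fixed compact interval. Near $v=1$, the density $\chi$ has order $(1-v)^{\alpha+1}$ and its tail has order $(1-v)^{\alpha+2}$. So $\chi$ is at most a constant times its tail to the power $1-1/\alpha$. Since $\omega/h=\omega^{1-1/\alpha}/h_0$, condition (1) holds with a constant $L_0$ independent of $\omega$ and $s$.

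The Fisher information $I(\tilde g)=\int\tilde g'^2/\tilde g$ is $\lesssim1$. For $g_0$ this follows from $I(\chi)<\infty$. For $g$, convexity of Fisher information gives $I(g)\le I(g_0)+\omega I(\chi)/h^2$, which is bounded when $\alpha\ge2$.

### B.2 The threshold as a function of $s$

Let $H(s,\lambda')$ be the minimum of $\mathbb E[c_U-\lambda'(U-2)]$ over stopping rules $U\in\{2,\dots,B\}$. By backward induction, $V(2)=H(s,\lambda)$. Thus $\theta_1(s)$ solves
$$\theta+T_1(\theta)-H(s,T_1(\theta))=0,$$
where $T_1$ does not depend on $s$.

The difference quotients of the left side in $\theta$ lie in $[1,B]$. Couple the environments through their unshifted attenuations. Raising $s$ to $s'$ then raises every $c_r$ with $r\ge2$, and hence $H$, by $\asymp s'-s$. Therefore $\theta_1(s')-\theta_1(s)\asymp s'-s$.

At $s=5h_0$ we have $\theta_1<\varphi(z_0)$. Otherwise $\lambda=T_1(\theta_1)\ge\varphi(z_0)$, and
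$$2\varphi(z_0)\le\theta_1+\lambda=V(2)\le\mathbb Ec_2\le\varphi(z_0+10h_0),$$
contrary to (5). At $s=\bar s$, the bound $\lambda\le\varphi(z_0+5h_0)$ gives
$$\theta_1\ge\varphi(z_0+\bar s)-(B-1)\lambda>\varphi(z_0+5h_0).$$

Hence $t(s)=\varphi^{-1}(\theta_1(s))$ maps an interval $\Sigma$ of length $\asymp h$ onto $J=[z_1-h/2,z_1+h/2]$. This map is bi-Lipschitz, uniformly in $\omega$.

Draw $s$ from the density $\chi$ rescaled to $\Sigma$. This prior has Fisher information $\lesssim h^{-2}$. Fix an algorithm, and let $\bar R$ be its regret averaged over the prior.

### B.3 The information available to the agent

Only links of length at least 2 carry information on $s$. Such a link is measured either as an extra measurement or in a hop that passes its first location.

The first link of a hop lies in the support of $\chi_{z_1,h}$ with probability $\omega$. Otherwise, passing it loses at least $\varphi(z_0+3h_0)-\varphi(z_0+2h_0)\gtrsim1$. By Lemma 1, the mean number of informative measurements is thus $\lesssim m+n\omega+\bar R$.

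Let $\mathcal H_k$ consist of the algorithm's random seed, all measurements before hop $k$, and all links from the first location of hop $k$ to older nodes within range. It contains at most $Bk$ links. Its mean number of informative links is therefore at most a constant times
$$\nu_k=\min\{k,\ 1+m+n\omega+\bar R\}.$$

The likelihood of $\mathcal H_k$ is the product of the densities of its links, times a factor independent of $s$. Its score is a sum of martingale differences, one for each informative link, with conditional variances $(\log_2r)^2I(\tilde g)\lesssim1$. So its Fisher information $I_k(s)$ has prior mean $\lesssim\nu_k$.

We use the van Trees inequality [16]. If the likelihood is continuously differentiable in $s$ with centered score, and the prior density is continuously differentiable and vanishes at the ends of its interval, then every estimator satisfies
$$\mathbb E(\hat s-s)^2\ge\big(\mathbb EI_k(s)+I(\text{prior})\big)^{-1}.$$
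These conditions hold because $\chi$ is continuously differentiable with compact support. Hence every function $\hat s$ of $\mathcal H_k$ satisfies
$$\mathbb E(\hat s-s)^2\gtrsim(\nu_k+\omega^{-2/\alpha})^{-1}.\tag{6}$$

### B.4 Finishing the proof of Theorem 2

The first attenuation of hop $k$ has density $g$ and is independent of $(\mathcal H_k,s)$. The agent places if and only if it lies in a set $\mathcal A$ determined by $\mathcal H_k$. Put $\hat t=z_1-h/2+|\mathcal A\cap J|\in J$, where $|\cdot|$ is Lebesgue measure.

The subset of $J$ on which the decision is wrong has measure at least $|\hat t-t(s)|$. The integral of $|z-t(s)|$ over that subset is therefore at least $(\hat t-t(s))^2/4$. On $J$ we have $g\gtrsim\omega^{1-1/\alpha}$ and $\varphi'\gtrsim1$. Applying (6) to $\hat s=t^{-1}(\hat t)$ and summing the losses gives
$$\bar R\gtrsim\omega^{1-1/\alpha}\sum_{k=1}^n\frac1{\nu_k+\omega^{-2/\alpha}}.\tag{7}$$

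Taking $\omega=1/2$ gives $\bar R\gtrsim\ln n$. This suffices if $m':=m+n_\alpha\ge n$.

Otherwise, take also $\omega=m'/(2n)$. Since $m'\ge n_\alpha$, we have $(n/m')^{2/\alpha}\le m'$. If $\bar R\ge m'$, then already $\bar R\ge(n/m')^{1/\alpha}$. If $\bar R<m'$, every denominator in (7) is $\lesssim m'$, so
$$\bar R\gtrsim(m'/n)^{1-1/\alpha}\,n/m'=(n/m')^{1/\alpha}.$$
The worst-case regret is at least $\bar R$ for each choice of $\omega$. For each choice, $G_1$ does not depend on $s$, so revealing it changes nothing. ∎

## Appendix C: BudgetedAsYouGo

### C.1 Facts common to both algorithms

Each link is selected before its value is seen. So the measurements of each length, extended by independent copies, form independent i.i.d. sequences. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [17] states that
$$\mathbb P(\|\hat G_{r,N}-G_r\|_\infty>x)\le2e^{-2Nx^2}.$$

Below, $N$ ranges over powers of two up to $n$. Call nonnegative variables $(X_N)$ *regular* if $\mathbb EX_N^\beta\lesssim N^{-\beta/2}$ for every $\beta\ge1$.

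*Early hops.* The first hop has regret $O(1)$. With a large budget, call hop $k$ *early* if $2\le k\le M+B$. Before such a hop, each length has at least $\max\{1,k-B\}$ samples. Hence, for regular $X$,
$$\mathbb EX_{N_r}^2\le\sum_{N\gtrsim k}\mathbb EX_N^2\lesssim1/k.\tag{8}$$
All other hops $k\ge2$ are *late*. With a large budget, late hops have $N_r>M/2$, and sums over late hops include only such $N$.

*Truncation.* For regular $X$, a constant $\kappa>0$, and every $N$ that can occur in a late hop,
$$\mathbb E\big[X_N^\beta\,\mathbb 1\{X_N>\kappa b_N\}\big]\lesssim\min\{N^{-\beta/2},\ M^{-\beta/2}N/M\}.\tag{9}$$
For $N\ge M/2$ this is regularity. Otherwise the budget is small, and we bound the indicator by $(X_N/(\kappa b_N))^{2\beta+4}$.

*Counting.* Suppose $X_N\ge0$ is determined by the past whenever a hop starts with $N_r=N$. Then
$$\mathbb E\sum_k\hat q_r\,\mathbb 1\{N_r=N\}\,X_N\le N\,\mathbb EX_N.\tag{10}$$
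Indeed, $\hat q_r$ is the conditional probability that $U_k\ge r$. Each such hop adds a length-$r$ sample, so at most $N$ of them start with $N_r=N$.

### C.2 Proof of Theorem 3

Let $\varepsilon_{r,N}=\xi_{out}\|\hat G_{r,N}-G_r\|_\infty$. This sequence is regular, and it bounds the error of the empirical $T_r$ uniformly. By Lemmas 2 and 3 and by (8), the early hops contribute $O(\ln n)$.

Put $u_{r,N}=\varepsilon_{r,N}\mathbb 1\{\varepsilon_{r,N}>b_N\}$. Fix a late hop, and write $u_r=u_{r,N_r}$ and $b^{(r)}=b_{N_r}$. In Lemma 3 we then have
$$-u_r-2b^{(r)}\le x_r\le u_r.$$
Define
$$u=\sum_ru_r\lesssim1,\qquad Y=\sum_r\hat q_r(u_r+b^{(r)})+u^{\alpha+1}.$$

*Threshold errors.* The left inequality of (4) at $j=0$ gives $\Delta_-\lesssim Y$. The right inequality then gives $(e_j)_+\lesssim u+Y$ for all $j$.

By Lemma 2, $p_i^{1/\alpha}-\hat p_i^{1/\alpha}\lesssim(e_i)_+$. Taking products gives $w_{jr}^{1/\alpha}-\hat w_{jr}^{1/\alpha}\lesssim u+Y$. Since $w_{jr}\le1$, it follows that $w_{jr}\lesssim\hat w_{jr}+u^\alpha+Y$. Therefore
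$$w_{jr}u_r\lesssim\hat w_{jr}u_r+Y.$$
Using this in the right inequality of (4) at $j=0$ gives $\Delta_+\lesssim Y$. For $j\ge1$, with $S_j=\sum_{r>j}\hat w_{jr}u_r$, (4) now gives
$$(e_j)_+\lesssim Y+S_j,\qquad(e_j)_-\lesssim Y+S_j+\sum_{r>j}\hat w_{jr}b^{(r)}.$$

*Regret of the hop.* Apply the first, second or third bound of (3), according to whether $Y$, $S_j$ or the bonus sum is the largest term in the relevant estimate. The third case arises only if $e_j\le0$. We get
$$D_j\lesssim Y^2+\hat p_j^{\,1-1/\alpha}S_j^2+S_j^{\alpha+1}+\hat p_j\sum_{r>j}\hat w_{jr}b^{(r)}.$$
Now $\hat q_j\hat p_j\hat w_{jr}=\hat q_r$, and so $\hat q_j\hat p_j^{\,1-1/\alpha}\hat w_{jr}^2\le\hat q_r^{\,1-1/\alpha}$. Expanding $Y^2$ and using $u\lesssim1$, we obtain
$$\ell\lesssim\sum_r\Big[\hat q_r\big(b^{(r)}+(b^{(r)})^2\big)+\hat q_r^{\,1-1/\alpha}u_r^2+u_r^{\alpha+1}\Big].$$

*Summation.* Use $q^{1-1/\alpha}\le(n/N)^{1/\alpha}(q+N/n)$ and then (10). The late hops contribute at most a constant times
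$$\sum_r\sum_N\Big[N(b_N+b_N^2)+N(n/N)^{1/\alpha}\,\mathbb Eu_{r,N}^2+n\,\mathbb Eu_{r,N}^{\alpha+1}\Big].$$
The first term vanishes for a large budget. For a small budget, it sums to $\lesssim\sqrt M=(n/M)^{1/\alpha}$.

By (9), the other two terms are bounded by geometric series on either side of $N=M$. They sum to $\lesssim(n/M)^{1/\alpha}$ and $\lesssim nM^{-(\alpha+1)/2}$, respectively. The latter is $\lesssim(n/M)^{1/\alpha}$ because $M\gtrsim n_\alpha$. Finally, $(n/M)^{1/\alpha}\lesssim\rho_\alpha(n,m)$. ∎

## Appendix D: TailMatchingAsYouGo

**Proof of Lemma 4.** We may assume $\delta_N>0$ for the first claim. The interval $[-z_L,z_L]$ contains $Z_1$ with probability at least $3/4$, and it is covered by at most $4z_L/\delta_N$ intervals of length $\delta_N$. Since $\psi_N'\ge1$, each of these has probability at most $\Lambda_N$. Hence $\delta_N\lesssim\Lambda_N$.

The metric $d_N$ is invariant under common shifts. The triangle inequality and the choice of $\hat s_N$ therefore give
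$$\Lambda_N\le2d_N(\hat G_{1,N},G_1)+2d_N(\hat G_{2,N},G_2).$$
Write $\tau=\tau_N$, and use $|x^{1/4}-y^{1/4}|\le|x-y|y^{-3/4}$. By the probability integral transform, each distance on the right is at most
$$\sup_{0\le v\le1}|\hat F(v)-v|\,\big(1+\tau^{1/4}(v+\tau)^{-3/4}\big),$$
where $\hat F$ is an empirical distribution function of $N$ independent uniform variables.

For $v_0\ge1/N$ and $\beta\ge2$, the variable $\sup_{v\le\min\{v_0,1\}}|\hat F(v)-v|$ has $L^\beta$ norm $\lesssim\sqrt{v_0/N}$. For $v_0>1/2$, this follows from DKW. For $v_0\le1/2$, apply Doob's inequality to the martingale $(\hat F(v)-v)/(1-v)$. Then use the standard binomial bound $\|N\hat F(v_0)-Nv_0\|_\beta\lesssim\sqrt{Nv_0}+1$.

Since $\tau\ge1/N$, this applies on $[0,\tau]$ and on each range $(2^{i-1}\tau,2^i\tau]$. The weighted supremum thus has $L^\beta$ norm at most a constant times
$$N^{-1/2}+\sum_{i\ge0}\tau^{1/4}(2^i\tau)^{-3/4}\sqrt{2^i\tau/N}\lesssim N^{-1/2}.\qquad∎$$

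**Proof of Theorem 4.** Let $\zeta_k=\|\hat G_{1,k-1}-G_1\|_\infty$, so that $\mathbb E\zeta_k^2\lesssim1/k$. Since $\varphi$ is bounded, increasing and Lipschitz, Lemma 3 gives a constant $K$ with
$$|\tilde\theta_r-\theta_r|\le K\max\{\zeta_k,\delta_N\}\qquad(r<B).$$
By (3), (8) and Lemma 4, the early hops contribute $O(\ln n)$.

Fix a late hop, and write $\tau=\tau_N$. The lengths $r\ge2$ contribute $\lesssim\zeta_k^2+\hat p_1\Lambda_N^2$. For $r=1$ there are three cases.

*Case 1: $b_N\ge K\max\{\zeta_k,\delta_N\}$.* Then $-2b_N\le e_1\le0$, so $D_1\le2\hat p_1b_N$.

*Case 2: Case 1 fails and $\zeta_k\ge\delta_N$.* Then $|e_1|\le2K\zeta_k$, so $D_1\lesssim\zeta_k^2$.

*Case 3: Case 1 fails and $\zeta_k<\delta_N$.* Then $|e_1|\le2K\delta_N\lesssim\Lambda_N$, and $\Lambda_N>\kappa b_N$ for a constant $\kappa>0$. We claim that
$$D_1\lesssim(\hat p_1+\tau)\tau^{-1/2}\Lambda_N^2+\Lambda_N^5/\tau.\tag{11}$$

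Since $D_1\lesssim\Lambda_N^2$ and $\tau\le1$, the claim is clear if $\hat p_1\ge1/4$. It is also clear if $|e_1|$ exceeds a fixed small constant, for then $\Lambda_N\gtrsim1$.

Otherwise, Lemma 2 and its proof show that $p_1,\hat p_1\le1/2$ and $\theta_1,\hat\theta_1\le\varphi(\bar z)$. So $\theta_1=\varphi(t)$ and $\hat\theta_1=\varphi(\hat t)$ with $t,\hat t\in[-z_L,\bar z]$. On this interval $\varphi'\gtrsim1$, whence $|\hat t-t|\lesssim\delta_N$.

The monotone function $\psi_N\circ G_1$ changes by at most $\Lambda_N$ over any interval of length $\delta_N$. Thus $|\psi_N(p_1)-\psi_N(\hat p_1)|\lesssim\Lambda_N$. Both summands of $\psi_N$ are increasing, so
$$|(p_1+\tau)^{1/4}-(\hat p_1+\tau)^{1/4}|\lesssim\tau^{-1/4}\Lambda_N.$$
Expanding the difference of fourth powers gives
$$|p_1-\hat p_1|\lesssim(\hat p_1+\tau)^{3/4}\tau^{-1/4}\Lambda_N+\Lambda_N^4/\tau\le(\hat p_1+\tau)\tau^{-1/2}\Lambda_N+\Lambda_N^4/\tau.$$
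Multiplying by $|e_1|\lesssim\Lambda_N$ proves (11).

*Summation.* Put $\bar\Lambda_N=\Lambda_N\mathbb 1\{\Lambda_N>\kappa b_N\}$. We have shown that
$$\ell\lesssim\zeta_k^2+\hat p_1(b_N+\Lambda_N^2)+(\hat p_1+\tau)\tau^{-1/2}\bar\Lambda_N^2+\bar\Lambda_N^5/\tau.$$
Apply (10) with $r=2$, noting that $\hat q_2=\hat p_1$. The first two terms sum to $\lesssim\ln n+\sqrt{n/M}$. Since $N\le n\tau_N$ and $1/\tau_N\le N$, the other two sum to at most a constant times
$$n\sum_N\big[\tau_N^{1/2}\,\mathbb E\bar\Lambda_N^2+N\,\mathbb E\bar\Lambda_N^5\big].$$

For $N\ge M/2\gtrsim\sqrt n$, we have $\tau_N\asymp N/n$. By (9), each such $N$ contributes $\lesssim\sqrt{n/N}+nN^{-3/2}\lesssim\sqrt{n/N}$. These terms sum to $\lesssim\sqrt{n/M}$.

Smaller $N$ occur only with a small budget, where $M=\sqrt n$ and $\tau_N=1/N$. By (9), they contribute $\lesssim nM^{-3/2}=\sqrt{n/M}$ in total. Hence the regret is $\lesssim\ln n+\sqrt{n/M}\lesssim\rho_2(n,m)$. ∎

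## Appendix E: The Regret of OptAsYouGoLearning

**Proof of Theorem 5.** Let $\mathbf c_i$ be the vector of costs of the $B$ links to node $i-1$. The location of a node is determined by links to earlier locations, so the vectors $\mathbf c_i$ are i.i.d. Let $v_i(r)$ be coordinate $r$ after its $i$-th update.

*Removing the delays.* Each update averages a coordinate with a number at most $c_{\max}$. So the iterates are bounded above. They are bounded below as well, first for $r=B$ and then by backward induction. Thus the $i$-th update moves a coordinate by $O(1/i)$.

During hop $k$, every coordinate has had between $k-B$ and $k$ updates. Hence the thresholds used in hop $k$ are within $O(1/k)$ of those given by $v_k$. Also,
$$v_i=(1-a(i))v_{i-1}+a(i)\Psi(v_{i-1},\mathbf c_i)+O(i^{-2}),$$
where $\Psi(v,\mathbf c)(r)=\min\{\mathbf c(r),v(r+1)-v(1)\}$ for $r<B$, and $\Psi(v,\mathbf c)(B)=\mathbf c(B)$. Let $\tilde v_i$ follow this recursion without the remainder, starting from $v_0$. It is bounded for the same reason.

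*A contracting norm.* Thresholds depend only on differences of coordinates, so we work modulo constant vectors. There,
$$\Psi(v,\mathbf c)-\Psi(v',\mathbf c)=P(v-v')$$
for a stochastic matrix $P$ that moves each $r<B$ only to $r+1$ or 1, and moves $B$ to 1. The same holds for the mean map $\mathbb E\Psi(\cdot,\mathbf c_i)$, which fixes $V$.

Consider all matrices $Q=(I+P)/2$ with $P$ of this form. In a product of $B$ of them, every entry of the first column is at least $2^{-B}$: take $P$-steps until state 1 is reached, and then stay. Such a product therefore contracts the span $\operatorname{sp}(y)=\max y-\min y$ by the factor $1-2^{-B}$. Define
$$|y|=\sum_{j=0}^{B-1}\ \sup_{Q_1,\dots,Q_j}\operatorname{sp}(Q_1\cdots Q_jy).$$
Since $|y|\le B\operatorname{sp}(y)$, we have
$$|Qy|\le|y|-2^{-B}\operatorname{sp}(y)\le(1-\kappa_0)|y|,\qquad\kappa_0=2^{-B}/B.$$

Any finite-dimensional norm can be approximated, within a factor arbitrarily close to 1, by the $\ell^\beta$ norm of finitely many linear functionals with $2\le\beta<\infty$. The square of such a norm has a Lipschitz gradient. Choose one, $\|\cdot\|$, with $\|Qy\|\le(1-\kappa_0/2)\|y\|$ for all $Q$. For $a\le1/2$, the matrix $(1-a)I+aP=(1-2a)I+2aQ$ then has norm at most $1-\kappa_0a$.

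*The rate.* It follows that
$$\|v_i-\tilde v_i\|\le(1-\kappa_0a(i))\|v_{i-1}-\tilde v_{i-1}\|+O(i^{-2}).$$
The noise in the recursion for $\tilde v_i$ is bounded and conditionally centered. Smoothness of $\|\cdot\|^2$ therefore gives
$$\mathbb E\|\tilde v_i-V\|^2\le(1-\kappa_0a(i))\,\mathbb E\|\tilde v_{i-1}-V\|^2+O(i^{-2}).$$
We have $\kappa_0a(i)\ge2/(i+2A)$. Multiplying either recursion by $(i+2A)(i+2A-1)$ and summing shows that its left side is $O(1/i)$.

Thus the thresholds in hop $k$ have mean squared error $O(1/k)$. Each threshold is fixed before the link to which it applies is seen. By Lemma 1 and (3), hop $k$ has regret $O(1/k)$. Summing over $k\le n$ proves the theorem. ∎
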